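\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\go}{\gamma_{\mathrm{o}}}
\newcommand{\gb}{\gamma_{\mathrm{b}}}

\title{A separation between online and batch algorithms\\ for vector-valued kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a regression function from $N$ i.i.d.\ vector-valued samples with finite second moment, using a reproducing kernel Hilbert space (RKHS) with bounded kernel. Smoothness and error are measured in the Hilbert scale of the covariance operator, with indices $s\ge -1$ and $-p\le 0$, respectively. For $0<s+p\le 2$, we determine the best possible order $N^{-\gamma}$ of the expected squared error, both for arbitrary estimators and for batch estimators, by which we mean arbitrary functions of the empirical least-squares functional. The exponents are
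$$
\go=\min\Big(\frac{s+p}{2+s},\,1\Big)\qquad\mbox{and}\qquad
\gb=\min\Big(\frac{s+p}{2+s},\,\frac{2(s+p)}{2+s+p}\Big).
$$
The first is attained by averaging the iterates of the online algorithm analyzed by Griebel and Oswald, and the second by Tikhonov regularization. They differ exactly if $|p-2|<-s$, which requires the hard learning scenario. In particular, without smoothness assumptions, the online algorithm solves the normal equation to accuracy $\varepsilon$ from $\mathrm{O}(\varepsilon^{-2})$ samples, whereas every batch estimator needs a multiple of $\varepsilon^{-3}$ samples, regardless of its computational cost. The lower bound rests on two mixtures of problems under which the margins of a family of $2\times2$ tables have exactly the same distribution.
\end{abstract}

\section{Introduction}\label{sec1}
This paper is concerned with the limits of online and batch algorithms for least-squares regression with an RKHS as prior. The data $(\omega_m,y_m)\in\Omega\times Y$, $m=0,\ldots,N-1$, are drawn independently from an unknown probability measure $\mu$, where $Y$ is a Hilbert space. A feature map $\bfR=\{R_\omega\}_{\omega\in\Omega}$, consisting of operators $R_\omega:Y\to V$ of norm at most one, generates the RKHS $H$ of all functions $f_v(\omega)=R_\omega^\ast v$ with $v$ in the Hilbert space $V$. The goal is to minimize
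\begin{equation}\label{J}
J(v):=\E\|R_\omega^\ast v-y\|_Y^2=(Pv,v)_V-2(g,v)_V+\E\|y\|_Y^2,
\end{equation}
where $P:=\E(R_\omega R_\omega^\ast)$ and $g:=\E(R_\omega y)$. Equivalently, one wants to solve the normal equation $Pu=g$.

There are two standard ways to use the data. A \emph{batch} method first forms the empirical functional
\begin{equation}\label{JN}
\hat J_N(v):=\frac1N\sum_{m=0}^{N-1}\|R^\ast_{\omega_m}v-y_m\|_Y^2,\qquad v\in V,
\end{equation}
and then works with $\hat J_N$ alone. The prototype is Tikhonov regularization,
\begin{equation}\label{Tik}
u_N:=\mathop{\mathrm{argmin}}_{v\in V}\;\big(\hat J_N(v)+\kappa\|v\|_V^2\big).
\end{equation}
An \emph{online} method looks at each sample once. Griebel and Oswald \cite{GO} analyze the iteration
\begin{equation}\label{Online}
u^{(m+1)}=\frac{m+1}{m+2}\Big(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^\ast u^{(m)})\Big),\qquad
\mu_m=\frac12(m+1)^{-(1+s)/(2+s)}.
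\end{equation}
They prove $\E\|u-u^{(m)}\|_V^2=\mathrm{O}(m^{-s/(2+s)})$ if $u$ belongs to the space $V^s=\mathrm{ran}(P^{s/2})$ with $0<s\le1$. Only a second moment of $y$ is needed, and the regression function $f_\mu(\omega)=\E(y|\omega)$ may have a component orthogonal to all of $H$. Their argument covers neither weaker norms nor the \emph{hard learning scenario} $u\notin V$. For the norms between those of $H$ and $L^2$, they announce sharp rates in a special case in which the operators $R_\omega R_\omega^\ast$ commute, and they identify noncommutativity as the obstacle in general \cite[Subsections 5.2 and 5.4]{GO}.

We ask how far these results extend in the scale of spaces $V^s$, and whether the same rates can be had from (\ref{Tik}). One would expect so, since a single pass over the data is commonly viewed as a cheap substitute for solving (\ref{Tik}). Theorem~\ref{theo1} answers the first question by matching upper and lower bounds, and the second in the negative. After averaging, the iteration (\ref{Online}) is order-optimal in the hard scenario as well, simultaneously in all weaker norms of the scale. In an explicit range of these norms, \emph{no function of $\hat J_N$ whatsoever} attains its rate. The simplest instance assumes nothing but $\E\|y\|_Y^2\le1$. There, the smallest worst-case value of $\E\|P\hat u-g\|_V^2$ is of order
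$$
N^{-1}\quad\mbox{for the online algorithm},\qquad N^{-2/3}\quad\mbox{for batch estimators }\hat u .
$$

The main contribution is the lower bound for batch estimators. It shows that forming the empirical normal equation already destroys information which the online algorithm uses, so that no penalty, filter or solver can make up for the loss. The upper bounds have short proofs which need neither compactness of $P$ nor commutativity.

Section~\ref{sec2} fixes the setting and states Theorem~\ref{theo1}. Section~\ref{sec3} contains examples, among them the feature map behind the lower bounds, and a comparison with earlier work. The proof is carried out in Section~\ref{sec4}. In Section~\ref{sec5} we discuss the scope of the theorem, the effect of splitting the sample, and the special case from \cite{GO}, in which the separation disappears.

\section{Setting and main result}\label{sec2}
We adopt the framework of \cite{GO}. Thus $\Omega$ is a compact metric space, $Y$ and $V$ are real separable Hilbert spaces, and $\mu$ is a Borel probability measure on $\Omega\times Y$ with marginal $\rho$ on $\Omega$. The feature map is weakly measurable and normalized by
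\begin{equation}\label{AssR}
\|R_\omega\|_{Y\to V}\le1,\qquad\omega\in\Omega .
\end{equation}
From now on, norms and scalar products in $V$ and $Y$ are written without subscript. The covariance operator $P$ is selfadjoint with spectrum in $[0,1]$. For every square integrable $Y$-valued function $\eta$ of $(\omega,y)$, we have
\begin{equation}\label{Range}
\E(R_\omega\eta)=P^{1/2}z\qquad\mbox{for some }z\in V\mbox{ with }\|z\|^2\le\E\|\eta\|^2 .
\end{equation}
This follows from $|\E(\eta,R_\omega^\ast v)|\le(\E\|\eta\|^2)^{1/2}\|P^{1/2}v\|$ and the Riesz representation theorem.

For $s\in\mathbb{R}$, let $V^s$ be the Hilbert space with norm
$$
\|v\|_s:=\|P^{-s/2}v\|,
$$
defined by functional calculus on $(\ker P)^\perp$ and, for $s<0$, by completion.\footnote{Components in $\ker P$ do not affect $J$ and are disregarded in all these norms. In \cite{GO}, $V^s$ is denoted by $V^s_{P_\rho}$, and our $-p$ is called $\bar s$.} By (\ref{Range}), the normal equation always has a solution $u=P^{-1}g\in V^{-1}$, and $\|u\|_{-1}^2\le\E\|y\|^2$. The space $V^{-1}$ is isometric to the closure $W$ of $H$ in $L^2_\rho(\Omega,Y)$, and $u$ represents the orthogonal projection of $f_\mu$ onto $W$. For $s\ge-1$, we consider the class of problems
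$$
\mathcal{M}_s(\bfR):=\{\mu:\;\E\|y\|^2\le1,\;\;\|u\|_s\le1\}.
$$
The soft scenario of \cite{GO} corresponds to $s\ge0$ and the hard one to $s<0$. For $s=-1$ the smoothness condition is void.

Errors are measured in $V^{-p}$ with $p\ge0$. The values $p=0$ and $p=1$ give the norms of $H$ and $L^2_\rho(\Omega,Y)$. For $p=2$ we obtain the residual of the normal equation,
\begin{equation}\label{Res}
\|v-u\|_{-2}=\|Pv-g\|=\tfrac12\|\nabla J(v)\|=\sup_{\|f\|_H\le1}\int_\Omega(f_v-f_\mu,f)\,d\rho .
\end{equation}

An \emph{estimator} $\hat u$ is a measurable $V$-valued function of the $N$ samples. It may depend on $N$, $\bfR$, $s$ and $p$, but not on $\mu$. We call $\hat u$ a \emph{batch estimator} if it takes the same value on any two data sets which lead to the same functional $\hat J_N$. In other words, $\hat u$ is a function of
$$
\hat P:=\frac1N\sum_{m}R_{\omega_m}R_{\omega_m}^\ast,\qquad
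\hat g:=\frac1N\sum_mR_{\omega_m}y_m,\qquad\mbox{and}\qquad\frac1N\sum_m\|y_m\|^2 .
$$
Neither linearity nor continuity is required.

On the online side, we start (\ref{Online}) at $u^{(0)}=0$, keep the formula for $\mu_m$ for all $s\ge-1$, and form the weighted averages
\begin{equation}\label{Avg}
\bar u^{(N)}:=\frac{2}{(N+1)(N+2)}\sum_{m=0}^N(m+1)u^{(m)}.
\end{equation}
These can be updated recursively, and $N$ need not be known in advance.

\begin{theorem}\label{theo1}
Let $s\ge-1$ and $p\ge0$ be such that $q:=s+p\in(0,2]$, and set
$$
\go:=\min\Big(\frac{q}{2+s},\,1\Big),\qquad\gb:=\min\Big(\frac q{2+s},\,\frac{2q}{2+q}\Big).
$$
\begin{itemize}
\item[(a)] For every feature map satisfying (\ref{AssR}), every $\mu\in\mathcal{M}_s(\bfR)$ and every $N\ge1$, the averaged online iterate (\ref{Avg}) and the Tikhonov solution (\ref{Tik}) with $\kappa=N^{-\gb/q}$ satisfy
\begin{equation}\label{Upper}
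\E\|\bar u^{(N)}-u\|_{-p}^2\le24\,N^{-\go},\qquad\E\|u_N-u\|_{-p}^2\le17\,N^{-\gb}.
\end{equation}
\item[(b)] There are a feature map $\bfR$ with $Y=\mathbb{R}$, which satisfies (\ref{AssR}) and does not depend on $N$, $s$ or $p$, and a constant $c=c(s,p)>0$ such that, for all $N\ge1$,
\begin{align}
\sup_{\mu\in\mathcal{M}_s(\bfR)}\E\|\hat u-u\|_{-p}^2&\ge c\,N^{-\go}\qquad\mbox{for every estimator }\hat u,\label{LowerO}\\
\sup_{\mu\in\mathcal{M}_s(\bfR)}\E\|\hat u-u\|_{-p}^2&\ge c\,N^{-\gb}\qquad\mbox{for every batch estimator }\hat u.\label{LowerB}
\end{align}
\end{itemize}
\end{theorem}

We always have $\gb\le\go$. The inequality is strict if and only if $p>2+s$ and $q<2$, that is, in the triangle
\begin{equation}\label{Gap}
|p-2|<-s .
\end{equation}
Hence, in the range of the theorem, batch estimators can compete with the online algorithm in all norms precisely in the soft scenario. Note also that $\bar u^{(N)}$ does not depend on $p$, whereas the batch estimator in (\ref{LowerB}) may be tailored to it.

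\section{Examples and results related to Theorem \ref{theo1}}\label{sec3}
We begin with examples of batch estimators. The class contains the minimizers of $\hat J_N$ under arbitrary penalties or constraints, and all spectral methods $\varphi(\hat P)\hat g$, such as iterated Tikhonov regularization, Landweber iteration and spectral cut-off. It also contains conjugate gradients and any other iteration which evaluates $\hat J_N$ and its derivatives, with any number of steps. Parameters may be selected by the discrepancy principle, a balancing principle or generalized cross-validation. Procedures which return to individual samples, such as hold-out validation or the jackknife, are not batch estimators in our sense, see Subsection~\ref{sec52}.

For the residual norm (\ref{Res}) and $-1\le s\le0$, Theorem~\ref{theo1} gives
$$
\go=1,\qquad\gb=\frac{4+2s}{4+s}.
$$
The case $s=-1$, in which $\mu_m=1/2$, was quoted in the introduction. It means that $\E\|\nabla J(\hat u)\|^2\le\varepsilon^2$ requires $N\asymp\varepsilon^{-2}$ samples in general, and $N\asymp\varepsilon^{-3}$ samples if only $\hat J_N$ is accessible.

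Our second example is the feature map of part (b). Let $Y=\mathbb{R}$, let $V=\ell^2(\mathbb{N}_0)$ with unit vectors $\phi_0,\phi_1,\ldots$, and let $\Omega=\{0\}\cup(\mathbb{N}\times\{\pm1\})$, a countable set which we equip with any compact metric. Up to a normalizing factor $1/\sqrt2$, the feature map is given by
\begin{equation}\label{Feature}
f_v(0)=v_0,\qquad f_v(j,\zeta)=v_j+\zeta v_0,\qquad j\in\mathbb{N},\quad\zeta=\pm1 .
\end{equation}
Suppose that $y=\pm1$. We write $m\in I_j$ and $\zeta_m=\zeta$ if $\omega_m=(j,\zeta)$, and $m\in I_0$ and $\zeta_m=1$ if $\omega_m=0$. Then
\begin{equation}\label{JNex}
\hat J_N(v)=1+v_0^2-2\hat g_0v_0+\frac1N\sum_{j\ge1}\sum_{m\in I_j}\big(v_j^2+2\zeta_mv_0v_j-2y_mv_j\big),\qquad
\hat g_0=\frac1N\sum_{m=0}^{N-1}\zeta_my_m .
\end{equation}
For each $j\ge1$, the frequencies of the pairs $(\zeta_m,y_m)$, $m\in I_j$, form a $2\times2$ table. By (\ref{JNex}), knowing $\hat J_N$ is the same as knowing the row and column sums of all these tables, which we call the \emph{margins}, and the single number $\hat g_0$.

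Here is the idea behind (\ref{LowerB}). Let $d$ tables be in use, each with probability of order $1/d$. An estimator which makes no serious attempt to recover $u_1,\ldots,u_d$ has a squared error of order $d^{-q}$. An estimator which does recover them must follow the sampling fluctuations of $y$ in each table. If $\zeta$ and $y$ are correlated within the tables, this produces a systematic residual of order $d/N$ in the normal equation for $u_0$, and weak norms do not damp this component. The residual could be removed if the sign of the correlation were known, but the margins do not reveal it. Balancing $d^{-q}$ against $(d/N)^2$ gives the exponent $2q/(2+q)$.

We turn to the literature. For $0\le p\le1$, the exponent $q/(2+s)$ is the familiar capacity independent one, and we claim no novelty for it. Optimal rates for Tikhonov regularization and spectral methods in these norms, including refinements under eigenvalue decay and stronger noise conditions, are given in \cite{CaVi,BlMu,FiSt} and, for infinite-dimensional outputs, in \cite{LMMG,MSMGL}. For online algorithms and $p\in\{0,1\}$, see \cite{TaYa,DiBa}. Yang and Shi \cite{YaSh} treat the last iterate of a regularized online algorithm for kernels of the form $k(\omega,\omega')I$, with noise independent of $\omega$ and a fourth moment condition on the features. In the capacity independent case they obtain the exponent $q/(2+s)$ for $p=0$, $0<s\le2$, and, up to a logarithm, for $p=1$, $0<s\le1$. Weak convergence of the unregularized iteration, measured by $\E(v,u-u^{(m)})^2$ for smooth $v$, is studied in \cite{GLZ} for $s\ge0$. All these results lie outside the triangle (\ref{Gap}).

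For general smooth convex problems with bounded gradient variance, a gradient of norm $\varepsilon$ can be reached from $\varepsilon^{-2}$ samples up to logarithmic factors \cite{FSSSSW}. This uses the recursive regularization of \cite{AZ} with fresh samples in each stage. Part (a) shows that, for least squares, the plain iteration (\ref{Online}) with averaging achieves this without logarithms.

Several separations between stochastic and full gradient methods are known. For nonsmooth convex losses, Amir, Carmon, Koren and Livni \cite{ACKL} prove a lower bound on the number of \emph{iterations} of any method which sees only gradients of the empirical functional. Regularized minimization of that functional remains statistically optimal in their setting. For least squares in the $L^2$ norm, Wu et al.\ \cite{WBKLY} exhibit problems on which one-pass stochastic gradient descent is polynomially better than gradient descent, and Kahal\'e \cite{Ka} compares an online method with Tikhonov regularization problem by problem. These are comparisons of particular algorithms. Closest to our mechanism is the bias of order $d/N$ of ordinary least squares in misspecified models with $d$ parameters. It is well known in statistics, and it can be reduced by corrections or cross-fitting which use the individual samples \cite{NeRo,CKR}. Theorem~\ref{theo1} shows that such access is necessary. We know of no earlier lower bound for least squares which separates all functions of $\hat J_N$ from an online algorithm in terms of sample size.

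The proof borrows a number of tools. Averaging of iterates is classical \cite{PoJu}, and the formula for $\E u^{(m)}$ is that of \cite[Subsections 5.3 and 5.4]{GO}. For (\ref{Tik}) we combine leave-one-out stability \cite{BoEl,Zh} with a variance estimate of Efron--Stein type \cite{EfSt}. Mixtures with correlated perturbations of two nuisance parameters appear in \cite{RTLV}. The integration by parts against the prior is the one used in fingerprinting lemmas \cite{BSU}. That the margins of a $2\times2$ table carry little information about association is discussed in \cite{Pl}. Finally, the exact identity (\ref{Id1}) below is an instance of \'Asgeirsson's mean value theorem for the ultrahyperbolic equation \cite{As}. We prove the case we need directly.

\section{Proof of Theorem \ref{theo1}}\label{sec4}
We abbreviate $R_m:=R_{\omega_m}$ and $a_+:=\max(a,0)$. The first two subsections establish part (a), and the last two establish part (b).

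\subsection{The online algorithm}\label{sec41}
If $p>2$, then $\go=1$ and $\|\cdot\|_{-p}\le\|\cdot\|_{-2}$. So it suffices to treat $p\le2$, where $\go=q/(2+s)$. Set
$$
z_m:=(m+1)u^{(m)},\qquad r_m:=y_m-R_m^\ast u^{(m)},\qquad T_m:=(m+1)\mu_m,\qquad T:=T_{N-1}=\tfrac12N^{1/(2+s)}.
$$
The sequence $\mu_m\le1/2$ is nonincreasing, and $T_m$ is increasing.

We first bound the residuals $r_m$. By (\ref{Online}), $z_{m+1}=(m+1)(u^{(m)}+\mu_mR_mr_m)$. Since
$2(u^{(m)},R_mr_m)=2(y_m-r_m,r_m)\le\|y_m\|^2-\|r_m\|^2$, this implies
$$
\|z_{m+1}\|^2\le\|z_m\|^2+(m+1)^2\mu_m\big(\|y_m\|^2-\tfrac12\|r_m\|^2\big).
$$
As $z_0=0$, all partial sums of the series $\sum_m(m+1)^2\mu_m(2-\E\|r_m\|^2)$ are nonnegative. By Abel summation, this remains true if the terms are multiplied by the nonincreasing weights $\mu_m$. Therefore
\begin{equation}\label{Energy}
\sum_{m=0}^{N-1}T_m^2\,\E\|r_m\|^2\le2\sum_{m=0}^{N-1}T_m^2\le2NT^2 .
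\end{equation}

The variables $\xi_m:=R_mr_m-(g-Pu^{(m)})$ are martingale differences with $\E\|\xi_m\|^2\le\E\|r_m\|^2$, and
$$
z_{m+1}=(I-\mu_mP)z_m+T_m(Pu+\xi_m).
$$
Let $\Pi_k^{m-1}(x):=\prod_{l=k}^{m-1}(1-\mu_lx)$, with $\Pi_m^{m-1}:=1$. Induction on $m$ gives
\begin{equation}\label{Rep}
(m+1)u-z_m=\sum_{k=0}^m\Pi_k^{m-1}(P)u-\sum_{k=0}^{m-1}T_k\,\Pi_{k+1}^{m-1}(P)\xi_k .
\end{equation}
Summing over $m=0,\ldots,N$, we obtain
$$
u-\bar u^{(N)}=B(P)u-\sum_{k=0}^{N-1}T_k\,\Gamma_k(P)\xi_k,
$$
where, with $c_N:=2/((N+1)(N+2))$,
$$
B(x):=c_N\sum_{m=0}^N\sum_{k=0}^m\Pi_k^{m-1}(x),\qquad\Gamma_k(x):=c_N\sum_{m=k+1}^N\Pi_{k+1}^{m-1}(x).
$$
For $0<x\le1$ and $k\le m\le N$ we have $0\le\Pi_k^{m-1}(x)\le(1-Tx/N)^{m-k}$. Counting terms and summing geometric series, respectively, we get
$$
0\le B(x)\le\min\Big(1,\frac2{Tx}\Big),\qquad0\le\Gamma_k(x)\le\frac2N\min\Big(1,\frac1{Tx}\Big).
$$
Since $p,q\in[0,2]$, it follows that $x^qB(x)^2\le(2/T)^q$ and $x^p\Gamma_k(x)^2\le4N^{-2}T^{-p}$. The operators $B(P)$ and $\Gamma_k(P)$ are deterministic. Hence the orthogonality of martingale differences and (\ref{Energy}) yield
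$$
\E\|\bar u^{(N)}-u\|_{-p}^2\le\Big(\frac2T\Big)^q\|u\|_s^2+\frac{8\,T^{2-p}}N\le(16+8)\,N^{-q/(2+s)} .
$$
This is the first estimate in (\ref{Upper}).

\subsection{Tikhonov regularization}\label{sec42}
We show that, for $1/N\le\kappa\le1$, there are $V$-valued random variables $X$ and $Z$ with
\begin{equation}\label{Dec}
(P+\kappa)u_N-g=X+P^{1/2}Z,\qquad\E\|X\|^2\le\frac{5\,\E\|y\|^2}{4N},\qquad\E\|Z\|^2\le\frac{4\,\E\|y\|^2}{(\kappa N)^2}.
\end{equation}
By homogeneity, we may take $\E\|y\|^2=1$. In this subsection, $r_i:=y_i-R_i^\ast u_N$. The optimality condition for (\ref{Tik}) reads
\begin{equation}\label{Opt}
\kappa u_N=\frac1N\sum_iR_ir_i ,
\end{equation}
and by symmetry $\E\|r_i\|^2=\E\hat J_N(u_N)\le\E\hat J_N(0)=1$. Let $\hat P_i$ and $\hat g_i$ be obtained from $\hat P$ and $\hat g$ by omitting the $i$-th summand, keeping the factor $1/N$. Then $u^{[i]}:=(\hat P_i+\kappa)^{-1}\hat g_i$ is independent of the $i$-th sample, and (\ref{Opt}) gives
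$$
\Delta_i:=u_N-u^{[i]}=N^{-1}(\hat P_i+\kappa)^{-1}R_ir_i .
$$
Consequently,
\begin{equation}\label{LOO}
\E\|\Delta_i\|^2\le\frac1{(\kappa N)^2},\qquad
\sum_{j\ne i}\E\|R_j^\ast\Delta_i\|^2=N\,\E(\hat P_i\Delta_i,\Delta_i)\le\frac1{4\kappa N}\le\frac14 .
\end{equation}

Let $\E_i$ denote integration over the $i$-th sample only. The operators $D_i:=I-\E_i$ are commuting orthogonal projections on the space of square integrable $V$-valued random variables. Put $X_i:=D_i(R_ir_i)$ and $X:=N^{-1}\sum_iX_i$. For $j\ne i$, the variable $R_j(y_j-R_j^\ast u^{[i]})$ is annihilated by $D_i$, so that $D_iX_j=-D_iD_j(R_jR_j^\ast\Delta_i)$. Hence
$$
\E(X_i,X_j)=\E(D_jX_i,D_iX_j)\le\tfrac12\big(\E\|R_i^\ast\Delta_j\|^2+\E\|R_j^\ast\Delta_i\|^2\big),\qquad i\ne j .
$$
Together with $\E\|X_i\|^2\le1$ and (\ref{LOO}), this gives $\E\|X\|^2\le5/(4N)$.

Next, (\ref{Range}) applied to $\E_i$ shows that $\E_i(R_iR_i^\ast\Delta_i)=P^{1/2}Z_i$ with $\|Z_i\|^2\le\E_i\|\Delta_i\|^2$. Thus
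$$
\E_i(R_ir_i)=g-Pu^{[i]}-P^{1/2}Z_i=g-Pu_N+P^{1/2}(P^{1/2}\Delta_i-Z_i).
$$
Inserting $R_ir_i=X_i+\E_i(R_ir_i)$ into (\ref{Opt}), we arrive at (\ref{Dec}) with $Z:=N^{-1}\sum_i(P^{1/2}\Delta_i-Z_i)$. The bound for $Z$ follows from (\ref{LOO}) and the triangle inequality.

By (\ref{Dec}), we have $u_N-u=(P+\kappa)^{-1}(-\kappa u+X+P^{1/2}Z)$. Using $\|P^a(P+\kappa)^{-1}\|\le\kappa^{-(1-a)_+}$ for $a\ge0$, we find for $\mu\in\mathcal{M}_s(\bfR)$ that
$$
\big(\E\|u_N-u\|_{-p}^2\big)^{1/2}\le\kappa^{q/2}+\frac{\sqrt5}2\Big(\frac{\kappa^{-(2-p)_+}}N\Big)^{1/2}+2\Big(\frac{\kappa^{-(1-p)_+}}{(\kappa N)^2}\Big)^{1/2}.
$$
The value $\kappa=N^{-\gb/q}$ lies in $[1/N,1]$ and satisfies $N\kappa^{2+s}\ge1$, $N\kappa^q\ge1$ and $N^2\kappa^{2+q}\ge1$. The first two of these inequalities show that the first bracket is at most $\kappa^q$. The third shows the same for the second bracket if $p\ge1$. If $p<1$, the second bracket is bounded by the first, because $\kappa N\ge1$. Since $(3+\sqrt5/2)^2<17$, part (a) is proved.

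\subsection{The lower bound for arbitrary estimators}\label{sec43}
In the rest of the proof we use the feature map (\ref{Feature}), for which $\|P\|\le2$, and measures with $\E y^2\le1$ and $\|u\|_s\le3$. This is sufficient. Indeed, multiplying $\bfR$ and $y$ by fixed positive numbers changes $\|u\|_s$ and all errors by fixed factors, and it preserves the class of batch estimators. We prove both lower bounds for the \emph{weak error}
\begin{equation}\label{Weak}
\sup_{\|v\|_p\le1}\E\big((v,\hat u-u)^2\big)\;\le\;\E\|\hat u-u\|_{-p}^2 .
\end{equation}

The bound (\ref{LowerO}) follows from the usual comparison of two measures. Let $\lambda\in\{N^{-1/(2+s)},1\}$ and $b:=(16\lambda N)^{-1/2}\le1/4$. Take $\rho(0)=1-\lambda$ and $\rho(1,\zeta)=\lambda/2$ for $\zeta=\pm1$. For $\theta=\pm1$, let $y=0$ if $\omega=0$, and otherwise let $y=\pm\lambda^{-1/2}$ with probabilities $(1\pm\theta b)/2$. Then $\E y^2=1$, $P\phi_1=\lambda\phi_1$, and $u=\theta a\phi_1$ with $a:=b\lambda^{-1/2}$. Moreover, $\|u\|_s^2=(16N\lambda^{2+s})^{-1}\le1$.

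The Kullback--Leibler divergence between the two laws of the data equals
$$
N\lambda b\log\frac{1+b}{1-b}\le3N\lambda b^2=\frac3{16}.
$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Since $(x-a)^2+(x+a)^2\ge2a^2$ for all real $x$, we have $\E(\hat u_1-\theta a)^2\ge a^2/2$ for at least one $\theta$. Testing with $v=\lambda^{p/2}\phi_1$, we see that the weak error is at least $\lambda^{p-2}/(32N)$. The two values of $\lambda$ give (\ref{LowerO}).

\subsection{The lower bound for batch estimators}\label{sec44}
In view of Subsection~\ref{sec43}, we may assume that (\ref{Gap}) holds and that $N$ is large. In particular, $-1\le s<0$ and $1<p<3$. Set
$$
d:=\lceil N^{2/(2+q)}\rceil,\qquad\delta:=d/N,\qquad h:=d^{-(1+s)/2}\le1 .
$$
The definition of $d$ and the inequalities $q<2$ and $p>2+s$ imply, respectively,
\begin{equation}\label{Scales}
d^{-q}\le\delta^2,\qquad N^{-1/2}=\mathrm{o}(\delta),\qquad\delta=\mathrm{o}(h^2),\qquad N\to\infty .
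\end{equation}
Below, $C$ stands for absolute constants, and the $\mathrm{o}$-terms depend on $N$, $s$ and $p$ only.

\medskip\noindent\emph{Step 1: A family of problems.}
Apart from a sign $\theta=\pm1$, the \emph{parameters} of our family are numbers $\beta_0,\ldots,\beta_d\in[-1,1]$ and points $(\sigma_j,\tau_j)$, $j=1,\ldots,d$, of the closed unit disc $\mathbb{D}$. For $\zeta,y\in\{\pm1\}$ and $1\le j\le d$, define the weights
\begin{equation}\label{Weights}
\begin{split}
\nu(0,y)&:=\frac{15}2(1+\beta_0y),\\
\nu((j,\zeta),y)&:=\frac1{4d}\Big(4+h\beta_jy+\sigma_j(1+\theta\zeta y)+\tau_j(\zeta-\theta y)\Big).
\end{split}
\end{equation}
One of the numbers $1+\theta\zeta y$ and $\zeta-\theta y$ vanishes and the other has modulus two. Thus the weights are nonnegative. Their sum is
$$
M=20-S/d\in[18,20],\qquad\mbox{where}\quad S:=\sum_{j=1}^d(1-\sigma_j),
$$
and we set $\mu:=\nu/M$. The vectors $\phi_j$ with $j>d$ lie in $\ker P$. We discard these coordinates, also from $\hat u$, and work in $\mathbb{R}^{d+1}$. Write $\tau:=\sum_{j=1}^d\tau_j\phi_j$.

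We have $\rho(0)\ge3/4$ and $\rho(j,\zeta)=(4+\sigma_j+\zeta\tau_j)/(2dM)\in[1/(20d),1/(6d)]$. Therefore
\begin{equation}\label{Pbounds}
(Pv,v)\ge\frac34v_0^2+\frac1{10d}\sum_{j=1}^dv_j^2\quad\mbox{for all }v,\qquad(Pv,v)\le\frac{\|v\|^2}d\quad\mbox{if }v_0=0 .
\end{equation}
With $g_0:=(g,\phi_0)$, the components of the residual are
\begin{align}
(Pv-g,\phi_0)&=v_0-g_0+\frac{(\tau,v)}{dM},\label{NE0}\\
(Pv-g,\phi_j)&=\frac{(4+\sigma_j)v_j+\tau_jv_0-h\beta_j+\theta\tau_j}{dM},\qquad j=1,\ldots,d .\label{NEj}
\end{align}
From $(Pu,u)\le\E y^2=1$ and (\ref{Pbounds}) we get $u_0^2\le4/3$. So (\ref{NEj}) gives
\begin{equation}\label{Split}
u=u_0\phi_0+u^\circ+u',\qquad u^\circ:=\sum_{j=1}^d\frac{h\beta_j}{4+\sigma_j}\phi_j,\qquad u'\perp\phi_0,\qquad\|u'\|\le\|\tau\| .
\end{equation}
Note that $\|u^\circ\|\le h\sqrt d/3$.

Let $\mathcal{A}$ be the set of parameters with $S\le160\,\delta d$. Since $\tau_j^2\le1-\sigma_j^2\le2(1-\sigma_j)$, we have
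\begin{equation}\label{OnA}
0\le20-M\le160\,\delta,\qquad\|\tau\|^2\le320\,\delta d=\mathrm{o}(h^2d)\qquad\mbox{on }\mathcal{A}.
\end{equation}
In particular, $\|u^\circ+u'\|\le h\sqrt d$ on $\mathcal{A}$ for large $N$. As $0<-s\le1$, Jensen's inequality and (\ref{Pbounds}) show that $\|v\|_s\le d^{s/2}\|v\|$ whenever $v_0=0$. It follows that
$$
\|u\|_s\le\sqrt2\,|u_0|+d^{(1+s)/2}h\le3\qquad\mbox{on }\mathcal{A}.
$$
Thus the problems with parameters in $\mathcal{A}$ are admissible for both signs $\theta$.

\medskip\noindent\emph{Step 2: The prior.}
We draw the parameters from the probability density proportional to
\begin{equation}\label{Prior}
M^N\prod_{j=1}^d\pi(\beta_j),\qquad\pi(\beta):=\frac{15}{16}(1-\beta^2)^2 ,
\end{equation}
which does not involve $\theta$. Then $\beta_0$ is uniformly distributed, and $\beta_0,\ldots,\beta_d$ are independent of each other and of the points $(\sigma_j,\tau_j)$. We write $\E_\theta$ and $\PP_\theta$ for the joint law of parameters and data, omit $\theta$ if only parameters occur, and write $\E'$ for the expectation over the data with $\theta$ and all parameters fixed.

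The factor $M^N$ pushes the points $(\sigma_j,\tau_j)$ towards $(1,0)$. To quantify this, observe that
$$
e^{-S/(10\delta)}\le(M/20)^N\le e^{-S/(20\delta)} .
$$
The function
$$
\Phi(a):=\int_{\mathbb{D}}e^{-a(1-\sigma)}\,d\sigma\,d\tau=2\int_0^2\sqrt{x(2-x)}\,e^{-ax}\,dx
$$
satisfies $\Phi(a/4)\le8\,\Phi(a)$, as the substitution $x\to4x$ shows. With $a=1/(10\delta)$ we obtain $\E e^{S/(40\delta)}\le(\Phi(a/4)/\Phi(a))^d\le8^d$. By Markov's inequality,
\begin{equation}\label{Tail}
\PP(\mathcal{A}^c)\le8^de^{-4d}\le e^{-d}.
\end{equation}
By symmetry, it follows that $\E\sigma_j=1-\E S/d\ge1/2$ for large $N$.

Now introduce
$$
\chi_j:=\frac{1-\sigma_j^2-\tau_j^2}2,\qquad\ell(\beta):=-\frac{\pi'(\beta)}{\pi(\beta)}=\frac{4\beta}{1-\beta^2},\qquad
\eta:=\sum_{j=1}^d\chi_j\,\ell(\beta_j)\,\phi_j .
$$
The function $\chi_j$ vanishes on the boundary of the $j$-th disc, and its gradient is $-(\sigma_j,\tau_j)$. Moreover, $\partial M^N/\partial\sigma_j=M^{N-1}/\delta$. Integration by parts therefore gives
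$$
\E(\chi_j/M)=\delta\,\E\sigma_j,\qquad\E(\chi_j^2/M)=2\delta\,\E(\sigma_j\chi_j).
$$
Hence $9\delta\le\E\chi_j\le20\delta$ and $\E\chi_j^2\le800\,\delta^2$. Furthermore, $\beta\ell(\beta)\ge0$, $\E(\beta_j\ell(\beta_j))=1$ and $\E\,\ell(\beta_j)^2=10$. By independence, we conclude that
\begin{equation}\label{Eta}
\E\|\eta\|^2\le C\delta^2d,\qquad(\eta,u^\circ)\ge0,\qquad\E(\eta,u^\circ)\ge\tfrac95\,\delta hd .
\end{equation}

\medskip\noindent\emph{Step 3: Two exact identities.}
Let $n_0:=|I_0|$, which is determined by the margins, and consider the event
$$
G_0:=\{N|\hat g_0|\le2n_0-N\}.
$$
We claim that every real-valued function $F$ of $\hat J_N$ which vanishes outside $G_0$ satisfies
\begin{align}
\E_-F&=\E_+F,\label{Id1}\\
\E_-(\tau_jF)-\E_+(\tau_jF)&=\frac2h\,\E_+\big(\chi_j\,\ell(\beta_j)F\big),\qquad j=1,\ldots,d .\label{Id2}
\end{align}

We first eliminate $\hat g_0$. Condition on all parameters except $\beta_0$, on all $\omega_m$, and on the outputs $y_m$ with $m\notin I_0$. The law of these variables does not involve $\beta_0$, so $\beta_0$ is still uniformly distributed. A binomial variable with uniformly distributed success probability is uniformly distributed. Thus $\sum_{m\in I_0}y_m$ is uniform on $\{-n_0,-n_0+2,\ldots,n_0\}$. The remaining part of $N\hat g_0$ is a fixed sum of $N-n_0$ signs. Whatever its value, $N\hat g_0$ takes each value $k$ with $|k|\le2n_0-N$ and $k\equiv N\pmod2$ with conditional probability $1/(n_0+1)$.

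This has two consequences. First, the conditional probability of $G_0$ is $(2n_0-N+1)_+/(n_0+1)$, which is at least $(2n_0-N+1)/(N+1)$. Since $\rho(0)\ge3/4$, we get
\begin{equation}\label{G0}
\PP_\theta(G_0\mid\mbox{all parameters except }\beta_0)\ge1/2 .
\end{equation}
Second, by (\ref{JNex}), the conditional expectation of $F$ is a function of the margins alone, and this function is the same for both signs $\theta$. The factors multiplying $F$ in (\ref{Id2}) do not depend on $\beta_0$. It therefore suffices to prove (\ref{Id1}) and (\ref{Id2}) for all functions $F$ of the margins.

The margins range over a finite set, and distinct monomials are linearly independent. So the functions of the margins are spanned by the products
$$
F=\prod_{j=1}^d\prod_{m\in I_j}a_j(\zeta_m)\,b_j(y_m),
$$
where the $a_j(\pm1)$ and $b_j(\pm1)$ are arbitrary real numbers. For such a product, independence of the samples gives $\E'F=(L_\theta/M)^N$. Here, by (\ref{Weights}),
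$$
L_\theta:=15+\sum_{j,\zeta,y}\nu((j,\zeta),y)\,a_j(\zeta)b_j(y)
=15+\frac1{4d}\sum_{j=1}^d\Big(4a_j^+b_j^++h\,a_j^+b_j^-\beta_j+A_{\theta,j}\sigma_j+B_{\theta,j}\tau_j\Big),
$$
with $a_j^\pm:=a_j(1)\pm a_j(-1)$, $b_j^\pm:=b_j(1)\pm b_j(-1)$, and
$$
A_{\theta,j}:=a_j^+b_j^++\theta a_j^-b_j^-,\qquad B_{\theta,j}:=a_j^-b_j^+-\theta a_j^+b_j^- .
$$
The denominator $M^N$ cancels against the prior (\ref{Prior}). Hence, for functions $w$ of the parameters, $\E_\theta(wF)=\int w\,L_\theta^N$, where $\int$ denotes integration against a fixed multiple of $\prod_{j=1}^d\pi(\beta_j)$ times Lebesgue measure. This measure, and each $\chi_j$, is invariant under separate rotations of the $d$ discs.

The key observation is that
$$
A_{\theta,j}^2+B_{\theta,j}^2=\big((a_j^+)^2+(a_j^-)^2\big)\big((b_j^+)^2+(b_j^-)^2\big)
$$
does not depend on $\theta$. Thus suitable rotations of the discs transform $L_-$ into $L_+$. This proves (\ref{Id1}). It also shows that $K_j:=\frac N{4d}\int\chi_jL_\theta^{N-1}$ does not depend on $\theta$. Integrating by parts in $\tau_j$ and in $\beta_j$, respectively, we find
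$$
\int\tau_jL_\theta^N=\int\chi_j\frac{\partial L_\theta^N}{\partial\tau_j}=B_{\theta,j}K_j,\qquad
\int\chi_j\,\ell(\beta_j)L_+^N=\int\chi_j\frac{\partial L_+^N}{\partial\beta_j}=h\,a_j^+b_j^-K_j .
$$
No boundary terms occur, since $\chi_j$ and $\pi$ vanish on the respective boundaries. As $B_{-,j}-B_{+,j}=2a_j^+b_j^-$, we obtain (\ref{Id2}).

\medskip\noindent\emph{Step 4: Conclusion.}
Let $\hat u$ be a batch estimator and $e:=\hat u-u$. Suppose that, for some $0<\varepsilon\le1$, its weak error (\ref{Weak}) is at most $\varepsilon^2d^{-q}$ for both signs $\theta$ and all parameters in $\mathcal{A}$. Since $d^{-q}\asymp N^{-\gb}$, it remains to bound $\varepsilon$ from below by a positive constant.

By (\ref{Pbounds}), we have $\|v\|_p^2\le(10d)^p\|v\|^2$ for all $v$, and $(P^{-1}\phi_0,\phi_0)\le4/3$. Because $1<p<3$ and $\|P\|\le2$, the latter implies $\|P\phi_0\|_p^2=(P^{2-p}\phi_0,\phi_0)\le C$. Using $d^{p-q}=h^2d$ and (\ref{Scales}), we deduce that, on $\mathcal{A}$,
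\begin{equation}\label{Acc}
\E'\big((v,e)^2\big)\le C\varepsilon^2h^2d\,\|v\|^2,\qquad\E'\big((Pe,\phi_0)^2\big)\le C\varepsilon^2\delta^2 .
\end{equation}
Here $v$ may depend on the parameters. Taking $v=\phi_0,\ldots,\phi_d$ shows that $\E'\|\hat u\|^2\le Cd^2$ on $\mathcal{A}$. Together with (\ref{Tail}), this yields
\begin{equation}\label{Large}
\PP_\theta(\|\hat u\|>N)\le C\delta^2+e^{-d}=\mathrm{o}(1).
\end{equation}
Define
$$
G:=G_0\cap\{\|\hat u\|\le N\},\qquad F_0:=(\hat u_0-\hat g_0)\one_G,\qquad Q:=\frac1d(\tau,\hat u)\one_G .
$$
Since $\hat u$ is a batch estimator, $F_0$ and the $\hat u_j\one_G$ are functions of $\hat J_N$ which vanish outside $G_0$. This is the only place where the batch property is used. We estimate $\E_-Q-\E_+Q$ from above by means of (\ref{Id1}), and from below by means of (\ref{Id2}).

For the upper estimate, (\ref{NE0}) gives $F_0+Q/M=((Pe,\phi_0)+g_0-\hat g_0)\one_G$, that is,
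$$
20F_0+Q=20\big((Pe,\phi_0)+g_0-\hat g_0\big)\one_G-\frac{20-M}M\,Q .
$$
We have $\E'|\hat g_0-g_0|\le N^{-1/2}$, since $\hat g_0$ is an average of $N$ independent signs with mean $g_0$. On $\mathcal{A}$, (\ref{OnA}) and (\ref{Acc}) imply
$$
\E'|Q|\le\frac{|(\tau,u^\circ+u')|+\E'|(\tau,e)|}d\le\frac{Ch\|\tau\|}{\sqrt d}\le C\sqrt\delta .
$$
Hence, on $\mathcal{A}$,
$$
\E'|20F_0+Q|\le C\big(\varepsilon\delta+N^{-1/2}+\delta^{3/2}\big)=(C\varepsilon+\mathrm{o}(1))\,\delta .
$$
Outside $\mathcal{A}$ we use $|20F_0+Q|\le CN$, which by (\ref{Tail}) contributes at most $CNe^{-d}=\mathrm{o}(\delta)$. So $|\E_\theta(20F_0+Q)|\le(C\varepsilon+\mathrm{o}(1))\delta$ for both signs. Since $\E_-F_0=\E_+F_0$ by (\ref{Id1}), subtraction gives
\begin{equation}\label{Above}
\E_-Q-\E_+Q\le(C\varepsilon+\mathrm{o}(1))\,\delta .
\end{equation}

For the lower estimate, we apply (\ref{Id2}) to $F=\hat u_j\one_G$ and sum over $j$. The result is
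\begin{equation}\label{Finger}
\E_-Q-\E_+Q=\frac2{hd}\Big(\E_+\big((\eta,u^\circ)\one_G\big)+\E_+\big((\eta,\hat u-u^\circ)\one_G\big)\Big).
\end{equation}
The variable $(\eta,u^\circ)$ is a nonnegative function of the parameters other than $\beta_0$, and its second moment is at most $C(\delta hd)^2$ by (\ref{Eta}). So (\ref{Eta}), (\ref{G0}), (\ref{Large}) and the Cauchy--Schwarz inequality give
$$
\E_+\big((\eta,u^\circ)\one_G\big)\ge\tfrac12\E(\eta,u^\circ)-C\delta hd\;\PP_+(\|\hat u\|>N)^{1/2}\ge\big(\tfrac9{10}-\mathrm{o}(1)\big)\,\delta hd .
$$
In the second term of (\ref{Finger}) we have $(\eta,\hat u-u^\circ)=(\eta,e)+(\eta,u')$, because $\eta\perp\phi_0$. On $\mathcal{A}$, (\ref{Split}), (\ref{OnA}) and (\ref{Acc}) therefore yield
$$
\E'|(\eta,\hat u-u^\circ)|\le(C\varepsilon+\mathrm{o}(1))\,h\sqrt d\,\|\eta\| .
$$
Outside $\mathcal{A}$ we use $\|\hat u-u^\circ\|\one_G\le2N$. By (\ref{Tail}) and (\ref{Eta}),
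$$
\E_+\big(|(\eta,\hat u-u^\circ)|\one_G\big)\le\Big((C\varepsilon+\mathrm{o}(1))h\sqrt d+2Ne^{-d/2}\Big)\big(\E\|\eta\|^2\big)^{1/2}\le(C\varepsilon+\mathrm{o}(1))\,\delta hd .
$$
Substitution into (\ref{Finger}) gives
\begin{equation}\label{Below}
\E_-Q-\E_+Q\ge\big(\tfrac95-C\varepsilon-\mathrm{o}(1)\big)\,\delta .
\end{equation}
For large $N$, (\ref{Above}) and (\ref{Below}) force $\varepsilon\ge1/C$. This establishes (\ref{LowerB}) and completes the proof of Theorem~\ref{theo1}.

\section{Further remarks}\label{sec5}
\subsection{Comments on Theorem \ref{theo1}}\label{sec51}
The lower bounds were proved for the weak error (\ref{Weak}). So the same exponents govern the worst-case error of a single functional $(v,\hat u)$ with $\|v\|_p\le1$, which is the type of error considered in \cite{GLZ}. Randomization does not help either, since averaging an estimator over its internal randomness preserves the batch property and does not increase the error.

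In the hard scenario, the restriction $q\le2$ is harmless. If $s\le0$ and $p>2-s$, both methods attain the order $N^{-1}$ by monotonicity of the norms, and Subsection~\ref{sec43} shows that this order is best possible.

The averaging in (\ref{Avg}) cannot be dropped if $p>1$. Take $V=Y=\mathbb{R}$, $R_\omega=1$, and $y=\pm1$ with equal probabilities. Then $u=0$ and $\xi_k=y_k$, and (\ref{Rep}) gives
$$
\E|u^{(N)}|^2=\frac1{(N+1)^2}\sum_{k=0}^{N-1}T_k^2\,\Pi_{k+1}^{N-1}(1)^2 .
$$
With $t=(1+s)/(2+s)$, each of the last $\lceil N^t/2\rceil$ terms of the sum is at least a fixed multiple of $T^2$. The squared error of the last iterate is therefore at least of order $N^{-t}$, and $t<\go$ for $p>1$.

The bound (\ref{LowerB}) is a worst-case statement about expectations, and the unfavorable measure depends on $N$. In the triangle (\ref{Gap}), this measure has finite support and two-valued outputs, so heavy tails play no role. Two other features of the setting of \cite{GO} do enter the construction. One is that $\rho$ is unknown. This is essential: if $P$ is available, then $\E\|\hat g-g\|^2\le1/N$ shows that $(P+\kappa)^{-1}\hat g$ with $\kappa=N^{-1/(2+s)}$ attains the exponent $\go$. The other is that $f_\mu$ need not belong to $W$. We do not know the optimal exponent for batch estimators under the additional assumption $f_\mu\in W$.

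\subsection{Splitting the sample}\label{sec52}
The loss is caused by merging all samples into one functional. Two functionals already do better, as we now show for $s=-1$ and $p=2$. Given $2N$ samples, let $w_1$ be the solution of (\ref{Tik}) for the first half, with parameter $\kappa_1$. Let $w_2$ be the solution for the second half, with parameter $\kappa_2$ and outputs $y_m-R_m^\ast w_1$. We assume $\kappa_1,\kappa_2\in[1/N,1]$.

By (\ref{Dec}), the right-hand side of the second problem is
$$
g_1:=g-Pw_1=\kappa_1w_1-X-P^{1/2}Z,
$$
and $\kappa_1\E\|w_1\|^2\le\E\hat J_N(0)\le1$. Also by (\ref{Dec}), $\|P^{1/2}w_1\|\le1+\kappa_1^{-1/2}\|X\|+\|Z\|$, so that the new outputs have second moment $\E J(w_1)\le C$. Applying (\ref{Dec}) once more, conditionally on the first half and with variables $\tilde X,\tilde Z$, we get
$$
P(w_1+w_2)-g=-\kappa_2(P+\kappa_2)^{-1}g_1+P(P+\kappa_2)^{-1}(\tilde X+P^{1/2}\tilde Z),
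$$
and thus
$$
\E\|P(w_1+w_2)-g\|^2\le C\Big(\kappa_1+\frac1N+\frac{\kappa_2}{(\kappa_1N)^2}+\frac1{(\kappa_2N)^2}\Big).
$$
The choice $\kappa_1=N^{-6/7}$, $\kappa_2=N^{-4/7}$ gives the order $N^{-6/7}$, which lies strictly between the batch and the online rate. It remains open whether some fixed number of empirical functionals suffices for the order $N^{-1}$.

\subsection{A special case}\label{sec53}
Finally, we return to the example of \cite[Subsection 5.4]{GO}, in which noisy coefficients with respect to a complete orthonormal system $\{\psi_j\}$ are observed. Here $\Omega=\mathbb{N}$, $Y=\mathbb{R}$ and $R_jy=y\psi_j$, and the eigenvalues of $P$ are the probabilities $\rho_j$. Let $u_j$ and $\varsigma_j^2$ be the conditional mean and variance of $y$ given $\omega=j$, and let $n_j$ be the number of samples with $\omega_m=j$. Problem (\ref{Tik}) decouples, and for $\kappa\ge1/N$ we have
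$$
\E\big((u_N-u,\psi_j)^2\big)=\E\,\frac{n_j\varsigma_j^2+(\kappa N)^2u_j^2}{(n_j+\kappa N)^2}
\le2\,\frac{\rho_j\varsigma_j^2/N+\kappa^2u_j^2}{\max(\rho_j,\kappa)^2}.
$$
For the inequality, note that $n_j$ and $(n_j+\kappa N)^{-2}$ are negatively correlated, and use the binomial estimate $\E\,[(n_j+1)(n_j+2)]^{-1}\le(N\rho_j)^{-2}$. Since $\sum_j\rho_j\varsigma_j^2\le1$, multiplication by $\rho_j^p$ and summation over $j$ give
$$
\E\|u_N-u\|_{-p}^2\le2\Big(\frac{\kappa^{-(2-p)_+}}N+\kappa^q\Big)\le4N^{-\go}\qquad\mbox{for }\kappa=N^{-1/(2+s)} .
$$
So there is no separation in this commuting example. The feature map (\ref{Feature}) arises from it by adding one coordinate which is shared by all samples. This small amount of noncommutativity leaves the rate of the averaged online algorithm unchanged, and it lowers the rate of every batch estimator throughout the triangle (\ref{Gap}).

\end{document}
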